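# The approximation threshold of the Hurwicz criterion in separable decision trees with probability intervals on events

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper deals with the approximation of an optimal strategy for the Hurwicz criterion, with a fixed rational pessimism index $\alpha\in(0,1)$. We consider separable decision trees with nonnegative utilities, where each chance node carries probability intervals on a list of events. The Γ-maximin and Γ-maximax strategies are then obtained by rolling back, and the better of the two achieves a fraction $1/(1+\alpha)$ of the optimum. Assuming P ≠ NP, we prove that no polynomial algorithm guarantees a larger constant, even if every listed event has at most two outcomes. Under the same assumption, the best ratio attainable in polynomial time with at most $d$ successive decisions is $1/(1+\alpha)+e^{-\Theta(d)}$. For utilities in $[0,1]$ and events of any size, the best additive error is likewise $\alpha(1-\alpha)-e^{-\Theta(d)}$. The hardness results do not cover trees with intervals on single outcomes only.

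**Key words:** Decision trees; Imprecise probabilities; Hurwicz's criterion; Hardness of approximation; Approximation algorithms

## 1 Introduction

When the probabilities of events are only known to lie in intervals, a decision has a lowest and a highest possible expected utility. The *Γ-maximin* criterion retains the former and the *Γ-maximax* criterion the latter. The *Hurwicz criterion*, studied in this setting by Jaffray and Jeleva [9], gives them weights $\alpha$ and $1-\alpha$. In a sequential problem, a strategy that is optimal for this criterion may contain suboptimal substrategies. A *resolute* decision maker [13], who commits to the best strategy as seen from the root, therefore faces a combinatorial problem.

Jeantet and Spanjaard [10] initiated the algorithmic study of this problem. They call a decision tree *separable* when the distributions at its chance nodes can be chosen independently of one another. For non-separable trees, they prove NP-hardness, already for Γ-maximax. For separable trees, they show that Γ-maximin and Γ-maximax can be optimized by rolling back. They then optimize the Hurwicz criterion by rolling back all non-dominated pairs of values, and they bound the running time polynomially in the case of complete ignorance.

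Their model of imprecision assigns intervals to events, whereas their probability tables and experiments use intervals on single outcomes. The correctness of their procedures does not depend on this restriction. It is therefore natural to ask how much separability alone provides. Can the bicriteria procedure be turned, by pruning or rounding, into a polynomial algorithm with a good guarantee?

We answer this question for nonnegative utilities and a fixed rational $\alpha\in(0,1)$. The crudest method is to compute a Γ-maximin strategy and a Γ-maximax strategy, and to keep the better one. It guarantees the ratio $1/(1+\alpha)$, and the additive error $\alpha(1-\alpha)$ for utilities in $[0,1]$. We show that *both constants are optimal* unless P = NP. For the ratio, intervals on events with two outcomes are enough. The additive bound uses larger events. Thus, for $\alpha=1/2$, the ratio $2/3$ is immediate and every larger constant is NP-hard to achieve.

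We also determine what can be gained when the horizon is bounded by $d$. A pruned bicriteria procedure improves both constants by an amount exponentially small in $d$, and no polynomial algorithm gains more than an exponentially small amount. Table 1 summarizes these results.

| | Horizon at most $d$ | Unbounded horizon | Hardness holds with |
|---|---|---|---|
| Ratio (utilities $\ge 0$) | $\frac1{1+\alpha}+e^{-\Theta(d)}$ | $\frac1{1+\alpha}$ | events with at most two outcomes |
| Additive error (utilities in $[0,1]$) | $\alpha(1-\alpha)-e^{-\Theta(d)}$ | $\alpha(1-\alpha)$ | events of any size, utilities in $\{0,1\}$ |

**Table 1.** Best polynomial-time guarantees in separable trees, if P ≠ NP. The constants in $\Theta$ depend on $\alpha$.

To our knowledge, no approximation threshold was known for this problem. Separability is the rectangularity condition under which the worst case obeys dynamic programming [3, 8]. Without it, Fargier, Jeantet and Spanjaard [4] show that even evaluating a strategy is intractable. Huntley and Troffaes [7] study when backward induction is valid for criteria based on lower previsions. In Markov decision processes, Scheftelowitsch *et al.* [14] give exact and heuristic methods for the trade-off between worst, average and best cases, and Abate *et al.* [1] use the best case to break ties between worst-case optimal policies.

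The closest approximability results concern single stage optimization. With an explicit list of scenarios, the Hurwicz criterion inherits both the hardness [12] and the approximation ratios [2] of the min-max problem. Belief functions on the scenarios are considered in [6]. Our situation is different, since evaluating a strategy and optimizing either extreme criterion are all polynomial. Only the combination of the two criteria is hard.

Section 2 presents the model and the crude method. Section 3 describes the algorithm for bounded horizon. Section 4 shows how to encode a boolean formula in one chance node, and Section 5 nests such nodes to obtain the hardness results. Section 6 lists some open questions.

## 2 Multistage decision making with intervals on events

A decision tree has decision nodes, chance nodes and leaves. Each leaf carries a nonnegative rational utility. The children of a chance node $v$ are its *outcomes*. This node comes with an explicit list of events $E$ (sets of outcomes), each with a rational interval $[P^-(E),P^+(E)]$. We denote by $\mathcal P_v$ the set of probability distributions on the outcomes that respect these intervals, and we assume it to be nonempty.

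All trees in this paper are *separable*: the set of possible distributions on the tree is the cartesian product of the sets $\mathcal P_v$. The *order* of a tree is the largest cardinality of a listed event. Its *horizon* is the largest number of decision nodes on a path from the root to a leaf.

A *strategy* selects a child of every decision node, possibly at random. It is *pure* if it does not randomize. A *substrategy at $v$* is a strategy in the subtree rooted at $v$. We denote by $L(s)$ and $U(s)$ the lowest and highest expected utility of a strategy or substrategy $s$, and we set
$$H_\beta(s)=\beta L(s)+(1-\beta)U(s)\qquad(0\le\beta\le1).$$
Throughout, $\alpha\in(0,1)$ is a fixed rational number, and OPT is the maximum of $H_\alpha$ over all strategies. An algorithm has *ratio* $\rho$ if it always returns a strategy of value at least $\rho\cdot\mathrm{OPT}$. It has *additive error* $\xi$ if this value is always at least $\mathrm{OPT}-\xi$. Every strategy that we construct is pure, and every upper bound on values covers randomized strategies. The results therefore hold whether or not randomization is allowed.

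Let $s$ be a substrategy at $v$, and let $s_i$ be its restriction to child $i$. If $v$ is a decision node, $(L(s),U(s))$ is the average of the vectors $(L(s_i),U(s_i))$ under the choice made at $v$. If $v$ is a chance node, separability gives
$$L(s)=\min_{P\in\mathcal P_v}\sum_iP(i)L(s_i),\qquad U(s)=\max_{P\in\mathcal P_v}\sum_iP(i)U(s_i).\tag{1}$$
These expressions are nondecreasing in the values of the children. As in [10], rolling back therefore yields a pure strategy maximizing $L$ (Γ-maximin) and one maximizing $U$ (Γ-maximax). In particular, the Γ-maximin value $M_v$ at node $v$ equals $\max_iM_i$ at a decision node and $\min_{P\in\mathcal P_v}\sum_iP(i)M_i$ at a chance node.

These computations, and the evaluation of a given strategy, take polynomial time. Indeed, (1) consists of two linear programs. Their optima are attained at vertices of $\mathcal P_v$, whose encoding length is polynomial and does not depend on the objective. Each value is then a sum, over the leaves, of products of polynomially many numbers of polynomial length.

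We will use two elementary properties of the criterion.

**Proposition 1** *Let $s$ be a substrategy at $v$.*

*(i) If $v$ is a chance node and $\beta\in[0,1]$, then*
$$\min_{P\in\mathcal P_v}\sum_iP(i)H_\beta(s_i)\le H_\beta(s)\le\max_{P\in\mathcal P_v}\sum_iP(i)H_\beta(s_i).$$

*(ii) If $0<\beta'\le\beta\le1$ and $H_\beta(s)\ge M$, then $H_{\beta'}(s)\ge M+(\beta-\beta')(U(s)-M)$.*

**Proof.** In (i), use a distribution attaining $L(s)$ in (1) for the left inequality, and one attaining $U(s)$ for the right inequality. For (ii), write
$$H_{\beta'}(s)=\frac{\beta'}{\beta}H_\beta(s)+\Big(1-\frac{\beta'}{\beta}\Big)U(s)\ge M+\Big(1-\frac{\beta'}{\beta}\Big)(U(s)-M).$$
The claim follows since $U(s)\ge H_\beta(s)\ge M$ and $1-\beta'/\beta\ge\beta-\beta'$. ■

The guarantee of the crude method comes from the usual argument for the better of two solutions.

**Proposition 2** *The better of a Γ-maximin strategy and a Γ-maximax strategy has ratio $1/(1+\alpha)$. If the utilities lie in $[0,1]$, it has additive error $\alpha(1-\alpha)$.*

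**Proof.** Let $A$ be its value, and let $(x,y)$ be the vector $(L,U)$ of an optimal strategy. The Γ-maximin strategy gives $A\ge x$, and the Γ-maximax strategy gives $A\ge(1-\alpha)y$. Hence $\mathrm{OPT}=\alpha x+(1-\alpha)y\le(1+\alpha)A$. If $y\le1$, then $\mathrm{OPT}-A\le\min\{\alpha x,(1-\alpha)(1-x)\}\le\alpha(1-\alpha)$. ■

**Example 1** *Consider one decision between three options, under complete ignorance. The first yields $1-\alpha$ for sure. The second yields $0$ or $1$. The third yields $1-\alpha-\varepsilon$ or $1-\varepsilon$, for a small $\varepsilon>0$. The crude method examines only the first two, both of value $1-\alpha$. It misses the third, of value $(1+\alpha)(1-\alpha)-\varepsilon$.*

In this example, a strategy that is almost optimal for both extreme criteria is in plain view. We will see that such a strategy can be hidden in a tree of large horizon. We first show that a short horizon always leaves some room for improvement.

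## 3 Approximating the Hurwicz criterion in trees of bounded horizon

Consider a tree of horizon at most $d$. The *rank* of a node is $d$ minus the number of decision nodes among its strict ancestors. The children of a chance node of rank $j$ have rank $j$, and those of a decision node of rank $j$ have rank $j-1\ge0$. Let
$$\beta_k=\alpha+(1-\alpha)2^{-k}\qquad(k\ge0).$$

Our procedure is a pruned form of the bicriteria rolling back of [10]. At a node $v$ of rank $j$, it keeps only $j+1$ pure substrategies $s_v^0,\dots,s_v^j$. Substrategy $s_v^k$ aims at a large value of $U$, subject to being worth at least the sure utility $M_v$ to a decision maker of index $\beta_k$. They are computed as follows.

- At a leaf, all of them are the empty substrategy.
- At a chance node, $s_v^k$ follows $s_i^k$ in each child $i$.
- At a decision node, $s_v^0$ is a Γ-maximin substrategy. For $0\le k<j$, the candidates for $s_v^{k+1}$ are $s_v^0$ and, for each child $i$, the substrategy that selects $i$ and then follows $s_i^k$. A candidate is *admissible* if its value for $H_{\beta_{k+1}}$ is at least $M_v$, as is always the case for $s_v^0$. One keeps an admissible candidate that maximizes $U$.

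The procedure returns the best strategy for $H_\alpha$ among the $d+1$ strategies kept at the root and a Γ-maximax strategy. It runs in time polynomial in $d$ and in the size of the tree.

The analysis follows a weighted average of the upper values. Set
$$r=\frac{1-\alpha}{7},\qquad \omega_{j,k}=3\cdot4^{-k-1}\quad(0\le k<j),\qquad\omega_{j,j}=4^{-j}.$$
These weights satisfy
$$\sum_{k=0}^j\omega_{j,k}=1,\qquad\sum_{k=0}^j2^k\omega_{j,k}\le\frac32,\qquad\omega_{j-1,k}=4\,\omega_{j,k+1}\quad(0\le k<j).\tag{2}$$
For a node $v$ of rank $j$, let $\Phi_v=\sum_{k=0}^j\omega_{j,k}U(s_v^k)$.

**Proposition 3** *At every node $v$ of rank $j$:*

*(i) $H_{\beta_k}(s_v^k)\ge M_v$ for $0\le k\le j$;*

*(ii) $\Phi_v\ge H_{1-r^j}(t)$ for every substrategy $t$ at $v$.*

**Proof.** We proceed by induction from the leaves, where both statements are equalities. Statement (i) holds by construction at a decision node. At a chance node it follows from the left inequality of Proposition 1(i).

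Consider (ii) at a chance node. By the right inequality of Proposition 1(i), there is $P\in\mathcal P_v$ such that
$$H_{1-r^j}(t)\le\sum_iP(i)H_{1-r^j}(t_i)\le\sum_iP(i)\Phi_i=\sum_k\omega_{j,k}\sum_iP(i)U(s_i^k)\le\Phi_v .$$

Consider now (ii) at a decision node. By linearity, we may assume that $t$ selects a single child $i$. Set
$$\gamma=M_v-M_i\ge0,\qquad g_k=U(s_i^k)-M_i,\qquad h_k=U(s_v^k)-M_i .$$
By (i), $h_k\ge\gamma$ for all $k$. Hence $X=\Phi_v-M_i=\sum_k\omega_{j,k}h_k$ satisfies $X\ge\gamma$.

Let $k<j$ and $\Delta_k=\beta_k-\beta_{k+1}=(1-\alpha)2^{-k-1}$. Proposition 1(ii) gives $H_{\beta_{k+1}}(s_i^k)\ge M_i+\Delta_kg_k$. If $\Delta_kg_k\ge\gamma$, the candidate built from $s_i^k$ is admissible, so $g_k\le h_{k+1}$. Otherwise $g_k<\gamma/\Delta_k$. In both cases $g_k\le h_{k+1}+\gamma/\Delta_k$. By (2),
$$\Phi_i-M_i=\sum_{k=0}^{j-1}\omega_{j-1,k}\,g_k\le4X+\frac{3\gamma}{1-\alpha}\le\frac Xr .$$
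This means that $\Phi_v\ge(1-r)M_i+r\Phi_i$. Since $M_i\ge L(t)$, the induction hypothesis gives
$$\Phi_v\ge(1-r)L(t)+rH_{1-r^{j-1}}(t)=H_{1-r^j}(t).\qquad■$$

**Proposition 4** *Let $\theta_d=((1-\alpha)/7)^{d+1}$. On separable trees of horizon at most $d$ with nonnegative utilities, the procedure has ratio*
$$\frac1{1+\alpha}+\frac{\alpha^2\theta_d}{4}.$$
*If the utilities lie in $[0,1]$, it has additive error $\alpha(1-\alpha)-\alpha^2\theta_d$.*

**Proof.** Let $A$ be the value returned. We write $\theta=\theta_d$, and we drop the subscript of the root. By Propositions 3(i) and 1(ii),
$$A-M\ge(1-\alpha)2^{-k}\,(U(s^k)-M)\ge0\qquad(0\le k\le d).$$
By (2), it follows that $\Phi-M\le\frac{3}{2(1-\alpha)}(A-M)\le(A-M)/r$. Thus $A\ge(1-r)M+r\Phi$.

Let $(x,y)$ be the vector $(L,U)$ of an optimal strategy. We have $M\ge x$. Proposition 3(ii) and the Γ-maximax strategy then give, respectively,
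$$A\ge(1-\theta)x+\theta y,\qquad A\ge(1-\alpha)y.\tag{3}$$
Since $\theta<1-\alpha$,
$$\mathrm{OPT}=\frac{\alpha}{1-\theta}\big((1-\theta)x+\theta y\big)+\frac{1-\alpha-\theta}{1-\theta}\,y\le\Big(1+\alpha-\frac{\alpha^2\theta}{(1-\theta)(1-\alpha)}\Big)A.$$
The ratio is therefore at least $1/(1+\alpha-\alpha^2\theta)\ge1/(1+\alpha)+\alpha^2\theta/4$.

If $y\le1$, then (3) yields
$$\mathrm{OPT}-A\le\min\{\alpha x,\,(1-\alpha-\theta)(1-x)\}\le\frac{\alpha(1-\alpha-\theta)}{1-\theta}\le\alpha(1-\alpha)-\alpha^2\theta.\qquad■$$

## 4 Encoding a formula in a single chance node

Like the reduction of [10], ours starts from 3-SAT. There, a truth assignment is represented by probabilities shared between chance nodes, which separability forbids. Here it is represented by the decisions taken after one chance node.

We rely on the following consequence of the PCP theorem, due to Feige [5, Proposition 2.1.2]. There is a rational constant $\delta\in(0,1)$ for which the problem below is NP-hard.

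INSTANCE: a formula $\varphi$ in conjunctive normal form with $n$ variables and $m=5n/3$ clauses. Each clause has three literals on distinct variables, and each variable occurs in exactly five clauses. It is promised that $\varphi$ is either satisfiable or *$\delta$-unsatisfiable*, the latter meaning that every assignment falsifies at least $\delta m$ clauses.

QUESTION: is $\varphi$ satisfiable?

We call *filter* a chance node, with set of distributions $\mathcal P$, endowed with a rational *scale* $w>0$ and a set $I$ of *live* outcomes partitioned into $\nu$ couples. The other outcomes are *dead*. For $P\in\mathcal P$, let $\hat P$ be the measure on $I$ defined by $\hat P(i)=wP(i)$. We require that
$$\hat P(\{i,i'\})\le1/\nu\quad\text{for every couple }\{i,i'\}\text{ and every }P\in\mathcal P.\tag{4}$$
A *selection* is a set $S\subseteq I$ containing exactly one outcome of each couple. We denote by $\mu_S$ the uniform probability distribution on $S$. Two kinds of filters are of interest.

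**Safe filters.** A filter is *$\lambda$-safe* if there is a selection $S$ such that $\hat P=\mu_S$ for some $P\in\mathcal P$, and
$$1-\hat P(I)\le\lambda\,(1-\hat P(S))\quad\text{for all }P\in\mathcal P.\tag{5}$$
In other words, of the mass withdrawn from $S$, at most a fraction $\lambda$ is lost. The rest goes to the other live outcomes.

**Leaky filters.** A filter is *$\eta$-leaky* if, for every selection $S$, there is $Q\in\mathcal P$ with $\hat Q=(1-\eta)\mu_S$. In other words, a fraction $\eta$ of the mass can be lost without the other live outcomes receiving anything.

**Proposition 5** *Fix a rational $\lambda\in(0,1]$. From $\varphi$, one can build in polynomial time a filter that is $\lambda$-safe if $\varphi$ is satisfiable, and $(\delta\lambda/6)$-leaky if $\varphi$ is $\delta$-unsatisfiable. One can impose either of the following conditions:*

*(a) every listed event has two outcomes, and the scale depends only on $\lambda$;*

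*(b) the scale is $1$.*

**Proof.** Set $\eta=\delta\lambda/6$. We identify an assignment with its set of true literals.

*Construction (a).* Let $K=\lceil5/\lambda\rceil\le6/\lambda$, $N=(K+2)n$ and $w=K+2$. The live outcomes are the $2n$ literals, and the couples are the sets $\{x,\bar x\}$. Selections are thus assignments. For each literal $\ell$ there are dead outcomes $\ell',\ell_1,\dots,\ell_K$, and for each clause $C$ there is a dead outcome $C$. The intervals are
$$\begin{aligned}
&P(\{\ell,\ell'\})=P(\{\ell_h,\ell'\})=1/N&&\text{for each literal }\ell\text{ and }1\le h\le K,\\
&P(\{x,\bar x\})\in[0,1/N]&&\text{for each variable }x,\\
&P(\{\ell,C\})\in[0,1/N]&&\text{for each clause }C\text{ and each }\ell\in C.
\end{aligned}$$
Write $p_\ell=NP(\ell)$ and $t_C=NP(C)$. The first line forces $P(\ell')=(1-p_\ell)/N$ and $P(\ell_h)=p_\ell/N$. The total probability is then $(2n+K\sum_\ell p_\ell+\sum_Ct_C)/N$. Hence $\mathcal P$ corresponds exactly to the nonnegative vectors $(p,t)$ such that
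$$p_x+p_{\bar x}\le1,\qquad p_\ell+t_C\le1\quad(\ell\in C),\qquad K\sum_\ell p_\ell+\sum_Ct_C=Kn.\tag{6}$$
We have $\hat P(\ell)=p_\ell/n$, so (4) holds with $\nu=n$. For every assignment $S$, the vector $(p,t)=(\mathbf 1_S,0)$ satisfies (6) and gives $\hat P=\mu_S$. In particular, $\mathcal P$ is nonempty.

Suppose that $S$ satisfies $\varphi$. Each clause $C$ contains some $\ell\in S$, and $t_C\le1-p_\ell$ for this literal. A literal occurs in at most five clauses, so
$$1-\hat P(I)=\frac1{Kn}\sum_Ct_C\le\frac5{Kn}\sum_{\ell\in S}(1-p_\ell)\le\lambda\,(1-\hat P(S)).$$
The filter is thus $\lambda$-safe.

Suppose that $\varphi$ is $\delta$-unsatisfiable. Let $S$ be any assignment, and let $F$ be the set of clauses it falsifies, so that $|F|\ge5\delta n/3$. Set $p=(1-\eta)\mathbf 1_S$. Set $t_C=Kn\eta/|F|$ for $C\in F$, and $t_C=0$ otherwise. The first and last conditions of (6) hold, and so does the second for $C\notin F$. For $\ell\in C\in F$, we have $p_\ell=0$ and $t_C\le K\lambda/10\le1$. This vector therefore defines $Q\in\mathcal P$ with $\hat Q=(1-\eta)\mu_S$, and the filter is $\eta$-leaky.

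*Construction (b).* Let $k=\lceil1/\lambda\rceil\le2/\lambda$ and $w=1$. The live outcomes are the $(h,\ell)$, where $1\le h\le k$ and $\ell$ is a literal. The $\nu=kn$ couples are the sets $\{(h,x),(h,\bar x)\}$. A selection $S$ thus consists of $k$ assignments $S_1,\dots,S_k$. The set $Z$ of dead outcomes consists of the $m^k$ sequences $(C_1,\dots,C_k)$ of clauses. Let $Z_{h,\ell}$ be the set of sequences such that $\ell\in C_h$. The intervals are
$$P(\{(h,x),(h,\bar x)\})\in\Big[0,\frac1{kn}\Big],\qquad P(\{(h,\ell)\}\cup Z_{h,\ell})\in\Big[0,\frac1{kn}\Big].$$
Condition (4) holds, and every $\mu_S$ belongs to $\mathcal P$.

Suppose that $\varphi$ is satisfiable, and let every $S_h$ be a satisfying assignment. For each $h$, the sets $Z_{h,\ell}$ with $\ell\in S_h$ cover $Z$. Summing the second family of constraints over the $kn$ elements of $S$ gives $P(S)+kP(Z)\le1$. Since $P(Z)=1-\hat P(I)$ and $1/k\le\lambda$, condition (5) follows.

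Suppose that $\varphi$ is $\delta$-unsatisfiable, and let $S$ be any selection. Let $F_h$ be the set of clauses falsified by $S_h$, and let $R$ be the uniform distribution on $F_1\times\dots\times F_k$. We check that $Q=(1-\eta)\mu_S+\eta R$ belongs to $\mathcal P$. Each couple has probability $(1-\eta)/(kn)$. If $\ell\in S_h$, then $R(Z_{h,\ell})=0$, so the constraint for $(h,\ell)$ holds. If $\ell\notin S_h$, then $Q((h,\ell))=0$ and
$$Q(Z_{h,\ell})\le\frac{5\eta}{\delta m}=\frac{\lambda}{2n}\le\frac1{kn}.$$
The filter is thus $\eta$-leaky. ■

## 5 Inapproximability of the Hurwicz criterion in separable decision trees

We now nest $d$ filters. Composing an instance with itself is a classical way to widen a gap (see for instance [11]). Here the composition must make the losses accumulate in only one of the two cases.

After each live outcome, the decision maker can stop with a sure utility, or continue towards a final prize. With safe filters, she continues on $S$ and stops elsewhere. Any loss is then accompanied by a transfer of mass to outcomes where she stops, and a small bonus for stopping makes up for it. With leaky filters, the worst case can follow the same outcomes as the best case while losing some mass at every stage.

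The bonus must not make early stopping attractive. We therefore start with a tiny bonus, and let it grow in step with the loss that leaky filters would already have caused. This growth produces the exponential rate.

**Proposition 6** *Fix $d\ge1$, and let $\varepsilon_d=(1+\alpha\delta/6)^{-\lfloor d/2\rfloor}$. From $\varphi$, one can build in polynomial time a separable tree of horizon $d$ such that:*

- *if $\varphi$ is satisfiable, some pure strategy has $L\ge1-\alpha$ and $U\ge1$, and hence $H_\alpha\ge1-\alpha^2$;*
- *if $\varphi$ is $\delta$-unsatisfiable, every strategy has $H_\alpha\le1-\alpha+\varepsilon_d$.*

*One can impose either of the following conditions:*

*(a) the tree has order two, and its utilities belong to a finite set of nonnegative rationals that depends only on $\alpha$ and $d$;*

*(b) all utilities are $0$ or $1$.*

**Proof.** Write $c=1-\alpha$, $a=\alpha\delta/6$ and $\varepsilon=\varepsilon_d$.

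*Parameters.* Let $y_0=1/(1+\varepsilon)$. For $j=1,\dots,d$, define
$$\lambda_j=\alpha(1-y_{j-1}),\qquad\eta_j=\frac{\delta\lambda_j}{6}=a(1-y_{j-1}),\qquad y_j=(1-\eta_j)y_{j-1},\qquad q_j=\frac c{1-\lambda_j}.$$
These rational numbers do not depend on $\varphi$. They satisfy $0<y_j<1$, $0<\lambda_j<\alpha$ and $c<q_j<1$. Let $\pi_j=y_j/y_0$, so that $\pi_0=1$ and $\pi_j=(1-\eta_j)\pi_{j-1}$. We claim that
$$\pi_d\le\varepsilon,\qquad\qquad q_j(\alpha\pi_j+c)\le c+\varepsilon\quad(1\le j\le d).\tag{7}$$

For the first inequality, let $o_j=1/y_j-1$. We have $o_0=\varepsilon$ and
$$\frac1{y_j}\ge\frac{1+\eta_j}{y_{j-1}}=\frac1{y_{j-1}}+a\,o_{j-1},$$
that is, $o_j\ge(1+a)o_{j-1}$. Hence $o_d\ge\varepsilon(1+a)^d\ge1/\varepsilon$, and $\pi_d=(1+\varepsilon)/(1+o_d)\le\varepsilon$.

For the second inequality, observe that
$$\alpha\pi_j+c\le\frac{\alpha y_{j-1}+c}{y_0}=(1-\lambda_j)(1+\varepsilon).$$
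Therefore $q_j(\alpha\pi_j+c)\le c(1+\varepsilon)\le c+\varepsilon$.

*The tree.* Let $T_{d+1}$ be a leaf of utility $1$. For $j=d,\dots,1$, we define two trees.

- The root of $D_j$ is a decision node with two children: a leaf of utility $q_j$ (*stop*) and a copy of $T_{j+1}$ (*continue*).
- The root of $T_j$ is the filter of Proposition 5 for $\varphi$ and $\lambda_j$, whose scale we denote by $w_j$. Each dead outcome is a leaf of utility $0$. Each live outcome is the root of its own copy of $D_j$, in which all utilities are multiplied by $w_j$.

The instance is $T_1$. No constraint links distinct chance nodes, so it is separable, and its horizon is $d$. Its size is polynomial because $d$ and the $\lambda_j$ are constants.

Given a strategy $s$ in $T_j$, let $L_i$ and $U_i$ be the values of its substrategy at live outcome $i$, measured in $D_j$ before multiplication by $w_j$. By (1),
$$L(s)=\min_P\sum_{i\in I}\hat P(i)L_i,\qquad U(s)=\max_P\sum_{i\in I}\hat P(i)U_i.\tag{8}$$

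*Satisfiable case.* We show by downward induction that $T_j$ has a pure strategy with $L\ge c$ and $U\ge1$. This is clear for $T_{d+1}$. For $j\le d$, let $S$ be a selection showing that the filter is $\lambda_j$-safe. At the outcomes of $S$, continue with the strategy obtained for $T_{j+1}$. At the other live outcomes, stop.

Taking $\hat P=\mu_S$ in (8) gives $U\ge1$. Since $c=(1-\lambda_j)q_j$, condition (5) gives, for every $P$,
$$\sum_{i\in I}\hat P(i)L_i\ge c\,\hat P(S)+q_j\hat P(I\setminus S)=q_j\big(\hat P(I)-\lambda_j\hat P(S)\big)\ge q_j(1-\lambda_j)=c .$$
Hence $L\ge c$.

*$\delta$-unsatisfiable case.* We show by downward induction that every strategy $s$ in $T_j$ satisfies
$$\alpha\pi_{j-1}L(s)+c\,U(s)\le c+\varepsilon.\tag{9}$$
For $j=d+1$, this follows from $\pi_d\le\varepsilon$. Let $j\le d$. At every live outcome $i$, we have
$$\alpha\pi_jL_i+c\,U_i\le c+\varepsilon .$$
Indeed, this holds by (7) if the decision maker stops, by the induction hypothesis if she continues, and by linearity if she randomizes.

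Let $S$ be a selection that takes in each couple an outcome with the larger $U_i$. Since the $U_i$ are nonnegative, (4) and (8) give
$$U(s)\le\sum_i\mu_S(i)U_i .$$
Since the filter is $\eta_j$-leaky, (8) also gives
$$L(s)\le(1-\eta_j)\sum_i\mu_S(i)L_i .$$
As $\pi_j=(1-\eta_j)\pi_{j-1}$, we obtain
$$\alpha\pi_{j-1}L(s)+c\,U(s)\le\sum_i\mu_S(i)\,(\alpha\pi_jL_i+c\,U_i)\le c+\varepsilon .$$
This proves (9). For $j=1$, it reads $H_\alpha(s)\le1-\alpha+\varepsilon$.

*Additional conditions.* With the filters of Proposition 5(a), the tree has order two. Its utilities are $0$, the numbers $w_1\cdots w_jq_j$, and $w_1\cdots w_d$, which gives (a). With the filters of Proposition 5(b), the utilities are $0$, $1$ and the $q_j$. Replace each leaf $q_j$ by a chance node that yields $1$ with sharp probability $q_j$, and $0$ otherwise. This changes no value and gives (b). ■

We can now state the main result. Let $\rho_d$ be the supremum of the ratios of polynomial algorithms on separable trees of horizon at most $d$ with nonnegative utilities. Let $\xi_d$ be the infimum of their additive errors when the utilities lie in $[0,1]$.

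**Proposition 7** *Let $\alpha\in(0,1)$ be rational, and assume that P ≠ NP. For every $d\ge1$,*
$$\frac{\alpha^2\theta_d}{4}\le\rho_d-\frac1{1+\alpha}\le\frac{\varepsilon_d}{1-\alpha^2},\qquad\qquad\alpha^2\theta_d\le\alpha(1-\alpha)-\xi_d\le\varepsilon_d .$$
*Both differences are therefore $e^{-\Theta(d)}$ as $d\to\infty$. The bounds on $\rho_d$ remain valid for trees of order at most two, and those on $\xi_d$ for trees (of unrestricted order) with utilities in $\{0,1\}$.*

*If the horizon is unrestricted, then in the same classes of trees the best constant ratio is exactly $1/(1+\alpha)$, and the best constant additive error is exactly $\alpha(1-\alpha)$.*

**Proof.** The left inequalities are given by Proposition 4.

Suppose that a polynomial algorithm has a ratio greater than
$$\frac1{1+\alpha}+\frac{\varepsilon_d}{1-\alpha^2}=\frac{1-\alpha+\varepsilon_d}{1-\alpha^2}.$$
Apply it to the tree of Proposition 6(a), and evaluate the returned strategy in polynomial time. Its value exceeds $1-\alpha+\varepsilon_d$ if $\varphi$ is satisfiable, and does not if $\varphi$ is $\delta$-unsatisfiable. This contradicts P ≠ NP. The same test, applied to the tree of Proposition 6(b), excludes any additive error smaller than
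$$(1-\alpha^2)-(1-\alpha+\varepsilon_d)=\alpha(1-\alpha)-\varepsilon_d .$$

Finally, an algorithm for unrestricted horizon applies to every $d$, and $\varepsilon_d$ tends to $0$. Its guarantee cannot be a constant better than $1/(1+\alpha)$ or $\alpha(1-\alpha)$. Proposition 2 attains both. ■

In particular, unless P = NP, no pruning or rounding of the bicriteria procedure of [10] gives a polynomial algorithm with a constant ratio above $1/(1+\alpha)$ on all separable trees of order two.

## 6 Conclusion

We have determined, assuming P ≠ NP, how well the Hurwicz criterion can be approximated in separable decision trees with nonnegative utilities and intervals on events. Separability makes both extreme criteria polynomial. For their combination, however, the best constant guarantee is the one obtained by solving them separately. A horizon bounded by $d$ allows an improvement of order $e^{-\Theta(d)}$.

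Several questions remain. The bases of the exponentials $\theta_d$ and $\varepsilon_d$ are far apart, and the exact threshold for a given horizon is unknown. Our additive bound uses large events, and we do not know whether it holds for trees of order two. Finally, the filters rely on overlapping interval constraints. It would be worth finding the threshold when each chance node carries a belief function, or a finite list of sharp distributions supplied by experts.
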